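# Near-Optimal Network Size for Neural Differential Recurrent Neural Networks with Adaptive Time Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

The RNN-ODE model advances a hidden state by forward Euler steps of a neural vector field driven by a time series. For a Lipschitz system with $d$ hidden and $D$ input coordinates, Tan, Xie and Cheng proved that accuracy $\varepsilon$ is reached in $O(1/\varepsilon)$ steps with $O(\varepsilon^{-m}\log(1/\varepsilon))$ ReLU parameters, where $m=d+D$. Optimal feedforward approximation lowers this to $O(\varepsilon^{-m/2})$, and no argument that approximates the vector field uniformly can do better. We go below this barrier. With $O(1/\varepsilon)$ adaptive steps, $O(\varepsilon^{-(m-1)/2}\sqrt{\log(1/\varepsilon)})$ parameters and $D+3$ hidden coordinates suffice. Conversely, $\Omega(\varepsilon^{-(m-1)/2})$ parameters are necessary however these steps are chosen. More generally, for $N\gtrsim1/\varepsilon$ steps, the optimal size is $1+\varepsilon^{-m/2}N^{-1/2}$ up to logarithmic factors.

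## 1 Introduction

We study how many parameters a recurrent neural network (RNN) needs to reproduce a continuous-time system from irregularly spaced samples of its input. Our starting point is the main theorem of Tan, Xie and Cheng [1], on approximation under time discretization. It replaces the vector field $f$ by a uniformly close ReLU network and bounds the error of the Euler scheme through local Lipschitz constants.

That approach pays for an accurate value of $f$ at every step. However, the state depends only on *sums* of these values, and small corrections to a sum can arrive *late*. We use both facts to approximate a whole trajectory at nearly the cost of one accurate evaluation of $f$. Our contributions are the following.

- We show that a ReLU recurrence can add many table entries while they are still encoded, and then decode only their sum.
- We obtain the error bound of [1], slightly sharpened, with a polynomially smaller network (Theorem 4.5). The theorem needs a mild condition on the observations, which is met by slightly adjusting the time stamps or by rounding the samples. A second construction beats the exponent $m/2$ without that condition (Theorem 4.7).
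- We prove a lower bound for every architecture, hidden dimension and data-dependent time grid (Theorem 4.9). It shows that the exponent in Theorem 4.5 is optimal.

For $N\asymp1/\varepsilon$ steps, the sizes compare as follows.

| Result | Size | Exponent for $d=D=1$ |
|---|---|---|
| Tan, Xie and Cheng [1] | $\varepsilon^{-m}\log(1/\varepsilon)$ | $2$ |
| [1] combined with Yarotsky [3] | $\varepsilon^{-m/2}$ | $1$ |
| Theorem 4.7 | $\varepsilon^{-m(m-1)/(2m-1)}\log(1/\varepsilon)$ | $2/3$ |
| Theorem 4.5 | $\varepsilon^{-(m-1)/2}\sqrt{\log(1/\varepsilon)}$ | $1/2$ |
| Lower bound, Theorem 4.9 | $\varepsilon^{-(m-1)/2}$ | $1/2$ |

### 1.1 Related Works

**Feedforward approximation.** The networks in [1] come from [2]. Yarotsky [3, Theorem 2] later showed that a Lipschitz function on a fixed box in $\mathbb R^\nu$ can be approximated within $\eta$ by a ReLU network of size $O(\eta^{-\nu/2})$. This order is optimal [2, Theorem 4]. We borrow his combination of a coarse approximation with encoded fine corrections, which are read by the bit extraction method of [4].

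**Weight sharing.** Iterating a network trades parameters for running time [5, 6, 7]. The closest result is due to Liang and Chen [8]. They show that, for one evaluation of a Lipschitz function of $m$ variables, the optimal product of parameter count and operation count is of order $\varepsilon^{-m}$. These works receive their input once. An RNN-ODE receives about $1/\varepsilon$ successive inputs, and evaluating $f$ afresh at each gives the product $\varepsilon^{-m-1}$. We reduce it to $\varepsilon^{-m}\log(1/\varepsilon)$.

**Lower bounds.** Our converse follows the VC-dimension method of [2, 8], based on [9]. Here the values of $f$ must be recovered from trajectories that share one initial state. Entropy results for RNNs, such as [10], count bits, whereas we count real parameters as [1] does.

**Amortized computation.** Adding shifted, packed numbers is the idea of Kronecker substitution [11]. Computing many copies of a function at nearly the cost of one has a precedent in Uhlig's theorem on Boolean circuits [12]. Updating parts of a vector field at different rates recalls multiple time stepping [13]. We also use real numbers as memory, as in [14], and medians over shifted grids, as in [8, 15].

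## 2 Problem Setup

### 2.1 Target System

The input $x(t)\in\mathbb R^D$, state $h(t)\in\mathbb R^d$ and output $y(t)\in\mathbb R^{D'}$ obey

$$h'(t)=f(h(t),x(t)),\qquad y(t)=g(h(t)),\qquad h(0)=h_0,\qquad t\in[0,T].\tag{1}$$

Throughout, $m=d+D\ge2$ and $\|\cdot\|$ is the Euclidean norm.

### 2.2 The RNN-ODE Model

A *network* is a finite acyclic graph in which each non-input node computes an affine function of its predecessors, possibly followed by $\sigma(z)=\max(z,0)$. As in [2], edges may skip layers. The *size* is the number of nodes plus edges, so it bounds the number of weights and biases. Arithmetic is exact.

An *RNN-ODE* consists of networks $f_\theta,g_\phi$ and an initial hidden vector $z_0$. Its size is the sum of the two network sizes. Given stamps $0=t_0<\dots<t_N\le T$ and samples $x_i$, it computes

$$z_i=z_{i-1}+\Delta t_i\,f_\theta(z_{i-1},x_{i-1}),\qquad \hat y_i=g_\phi(z_i),\qquad \Delta t_i=t_i-t_{i-1}.\tag{2}$$

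This is the scheme of [1], except that the hidden dimension need not equal $d$. One model must serve all inputs and grids under consideration, and $f_\theta$ is not told $\Delta t_i$.

## 3 Method

### 3.1 Delayed Evaluation of the Vector Field

We write $f$ as a coarse part plus corrections on finer and finer scales. The coarse part is evaluated immediately. The correction on scale $\delta$ has magnitude $O(\delta)$, so delaying it by a time $s$ perturbs its integral by only $O(\delta s)$.

Each correction is a table stored in the digits of a few long weights. To request an entry, the network selects the weight containing it, shifts that entry to a designated digit position, and adds the result to a register. After a batch of requests, this position holds the sum of the requested entries. The register is decoded gradually over the following steps. Finer scales use larger batches and longer delays.

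### 3.2 Admissible Time Steps

A continuous network cannot round every real number exactly. We therefore let the rounding thresholds move with time.

Fix integers $N_0,Q\ge2$, $G\ge D+1$ and $a_0$, and put

$$\ell=\lceil\log_2(N_0QG)\rceil,\qquad \alpha(n)=\frac{1+((n+a_0)\bmod G)}{G+1}.$$

We call the multiples of $T/N_0$ *ticks*. They play the role of the finest grid in the selection algorithm of [1].

**Definition 3.1.** Observations $(t_i,x_i)$ of $x$ are *admissible* if $t_i=n_iT/N_0$ for integers $n_i$, if $x_i\in[-1,1]^D$ satisfies $\|x_i-x(t_i)\|_\infty\le1/Q$, and if, for $1\le i\le N$, every coordinate $\xi$ of $x_{i-1}$ satisfies

$$\operatorname{dist}(Q\xi-\alpha(n_i),\mathbb Z)\ge\frac1{2(G+1)}.\tag{3}$$

Each coordinate violates (3) for at most one of the $G$ values of $\alpha$, and multiples of $1/Q$ never violate it. This gives three ways to obtain admissibility.

- **(a) Exact samples, adaptive stamps.** Once $x(t_{i-1})$ is seen, any $D+1$ consecutive later ticks contain a valid choice of $t_i$. This rule is causal and does not involve $f$ or $g$.
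- **(b) Rounded samples, prescribed stamps.** Every grid of ticks is admissible if the samples are rounded to multiples of $1/Q$.
- **(c) Exact random samples, prescribed stamps.** Fix a grid of ticks, a law for $x$ and $\bar p\in(0,1)$, and take $G=\lceil DN_0/\bar p\rceil$. Each path excludes at most $DN_0$ offsets $a_0$ modulo $G$. By averaging, some fixed offset gives admissibility with probability at least $1-\bar p$.

### 3.3 Computational Complexity

A model of size $W$ performs $O(WN)$ arithmetic operations in $N$ steps. For $N\asymp1/\varepsilon$, our construction uses $O(\varepsilon^{-(m+1)/2}\sqrt{\log(1/\varepsilon)})$ operations per trajectory. The networks of [1] use $O(\varepsilon^{-m-1}\log(1/\varepsilon))$.

## 4 Theory

Section 4.1 sets out the assumptions and three lemmas. Sections 4.2 and 4.3 give the upper and lower bounds. The proofs are in Appendix A.

### 4.1 Assumptions and Building Blocks

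We keep the hypotheses of [1].

**Assumption 4.1.**

- (A1) The input $x:[0,T]\to[-1,1]^D$ is Lipschitz, and $h(t)$ stays in $[-1,1]^d$.
- (A2) The field $f:[-1.1,1.1]^d\times[-1,1]^D\to\mathbb R^d$ is Lipschitz in each argument.
- (A3) The readout $g:[-1.1,1.1]^d\to[-1,1]^{D'}$ is $L_g$-Lipschitz.

We extend $f$ and $g$ to the whole space by projecting onto their domains. Let $C_*\ge1$ bound $\sup\|f\|$ and the Lipschitz constants in (A2) and (A3). Constants $C,c>0$, including those in $O(\cdot)$, depend only on $d,D,D',T,C_*$. An integer is *short* if its absolute value is at most $2^{C\ell}$.

The local constants are also those of [1]. Consider the $0.1$-neighborhoods of $h([t_{i-1},t_i])$ and $x([t_{i-1},t_i])$, the latter intersected with $[-1,1]^D$. On their product, let $L_i^{f,h}$ and $L_i^{f,x}$ be the Lipschitz constants of $f$ in its two arguments, and let $M_i^f=\sup\|f\|$. Let $L_i^x$ be the Lipschitz constant of $x$ on $[t_{i-1},t_i]$. Set

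$$\mu_i=L_i^{f,h}M_i^f+L_i^{f,x}L_i^x,\qquad
E=\exp\Big(\sum_{i=1}^NL_i^{f,h}\Delta t_i\Big)\Big(T\varepsilon+\frac12\sum_{i=1}^N\mu_i\Delta t_i^2\Big).\tag{4}$$

The first lemma is a standard Grönwall estimate. It asks for accuracy only after summation.

**Lemma 4.2.** *Under Assumption 4.1, suppose that $E<0.1$, that $\hat h_0=h_0$, and that*

$$\Big\|\hat h_i-h_0-\sum_{j=1}^i\Delta t_j\,f(\hat h_{j-1},x(t_{j-1}))\Big\|\le T\varepsilon\qquad(1\le i\le N).\tag{5}$$

*Then $\|h(t_i)-\hat h_i\|\le E$ for all $i$.*

The second lemma lets (2) run any discrete recurrence, although the step sizes are unknown.

**Lemma 4.3.** *Let $\Phi:\mathbb R^p\times\mathbb R\times\mathbb R^D\to\mathbb R^p$ and $\Psi:\mathbb R^p\times\mathbb R\to[-1,1]^{D'}$ be networks of total size $W$. Fix $s_0\in\mathbb R^p$ and integers $b,N_0\ge1$. There is an RNN-ODE of hidden dimension $p+2$ and size $O(W+b)$ with the following property.*

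*For every grid with all $\Delta t_i\ge T/N_0$ and all samples $x_i\in[-1,1]^D$, there are $\tilde t_i,\tilde x_i$, within $2^{-b}$ of $t_i/T,x_i$ in each coordinate, such that the recurrence $s_{i+1}=\Phi(s_i,\tilde t_i,\tilde x_i)$ satisfies*

$$\|\hat y_i-\Psi(s_i,\tilde t_i)\|_\infty\le2^{1-b}\qquad(0\le i\le N).$$

The third lemma is the source of the saving. Its size bound does not grow with the tables, provided their lengths are short.

**Lemma 4.4.** *Let $w\ge1$ be an integer. For each $k$ in a subset of $\{0,\dots,\ell\}$, let $A_k$ be a table of $M_k>w^2\ell$ integer vectors of dimension $O(1)$. Let $q_k$ be the least power of two with*

$$q_k\ge\frac{2\cdot4^kM_k}{w^2\ell}.$$

*At calls $i=0,1,\dots$, addresses $a_{k,i}$ and integer weights $u_{k,i}\ge0$ are supplied. Assume that the number of calls, the $M_k$, the weights and the coordinates of all entries are short.*

*There is a network of size $O(w\ell+\ell^2)$ that takes $i$, these data and one register $\rho\in[0,1/2]$, initially zero, and updates $\rho$. For each $k$ and each integer $\nu\ge0$, it delivers*

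$$\sum_{\nu q_k\le i<(\nu+1)q_k}u_{k,i}A_k(a_{k,i})$$

*at call $(\nu+2)q_k+\lfloor2^k/w\rfloor<(\nu+3)q_k$. At all other calls, its output for table $k$ is zero.*

### 4.2 Approximation under Time Discretization

**Theorem 4.5.** *Let $f,g$ satisfy (A2) and (A3), and fix $h_0\in[-1,1]^d$. Let $\varepsilon\in(0,1)$ and $\tau\in(0,T]$, and fix $N_0,Q,G,a_0$ as in Section 3.2 with $Q\ge C/\varepsilon$. There is an RNN-ODE of hidden dimension $D+3$ and size*

$$W\le C\Big(\ell^2+\sqrt{\ell\,\tau\,\varepsilon^{-m}}\Big)\tag{6}$$

*such that, for every input satisfying (A1) and all admissible observations with $\max_i\Delta t_i\le\tau$ and $E<0.1$,*

$$\max_i\|y(t_i)-\hat y_i\|\le\varepsilon+L_gE.\tag{7}$$

*Remark 4.6 (Comparison with [1]).* With both network tolerances equal to $\varepsilon$, the smallness condition and error bound of [1] are obtained by replacing $\frac12\sum_i\mu_i\Delta t_i^2$ in (4) with the larger quantity $T\max_i\mu_i\Delta t_i$. That refinement is routine. The new point is the factor $\sqrt\tau$ in (6): the short steps needed for Euler accuracy also reduce the network size. If $d\ge D+3$, padding and translating the state gives hidden dimension $d$ and initial state $h_0$, exactly as in [1].

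Admissibility can be dropped at some cost in the exponent. The next theorem allows real time stamps and exact samples, with a larger hidden state whose coordinates count toward the size.

**Theorem 4.7.** *Let $f,g,h_0$ be as above, let $\varepsilon\in(0,1)$, and let $N_0\ge2$ be an integer. There is an RNN-ODE of size*

$$W\le C\,\varepsilon^{-m(m-1)/(2m-1)}\log(N_0/\varepsilon)$$

*for which (7) holds with $x_i=x(t_i)$, for every input satisfying (A1) and every grid with*

$$E<0.1,\qquad T/N_0\le\Delta t_i\le\varepsilon,\qquad\|x(t_i)-x(t_{i-1})\|\le\varepsilon.$$

*Remark 4.8 (Spike-like inputs).* Suppose $x$ has $O(1)$ spikes of width $s$ and slope $O(1/s)$, and has bounded slope elsewhere. Take steps of order $s\varepsilon$ on the spikes and of order $\varepsilon$ elsewhere. Then $N=O(1/\varepsilon)$ and $E=O(\varepsilon)$, and $N_0=O(1/(s\varepsilon))$ suffices. In both theorems, the steepness affects the size only through $\log(1/s)$.

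### 4.3 Optimality

Take $T=1$ and $h_0=0$, and let $\mathcal F$ be the class of pairs $(f,g)$ satisfying (A2) and (A3) with $C_*=1$. The inputs are all $1$-Lipschitz maps into $[-1,1]^D$, so (A1) holds automatically.

An *$N$-step sampling rule* assigns to each input a grid with at most $N$ steps and last stamp in $[1/2,1]$, together with samples $x_i\in\mathbb R^D$. It may depend on the whole input in any way, but not on $(f,g)$.

**Theorem 4.9.** *Fix an $N$-step sampling rule. Suppose that for each system in $\mathcal F$, some RNN-ODE of size at most $W$ has error at most $\varepsilon$ at the last stamp for every input. Then*

$$W^2N\ge c\,\varepsilon^{-m}.$$

Let $W^*(\varepsilon,N)$ be the least size that suffices for error $\varepsilon$ at all stamps, for every system in $\mathcal F$ and every input, under the best $N$-step rule with exact samples.

**Corollary 4.10.** *For $0<\varepsilon\le0.1$ and $N\ge20/\varepsilon$,*

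$$c\sqrt{\frac{\varepsilon^{-m}}N}\;\le\;W^*(\varepsilon,N)\;\le\;C\Big(\log^2N+\sqrt{\frac{\varepsilon^{-m}\log N}N}\Big).$$

*In particular, for $N=\lceil20/\varepsilon\rceil$,*

$$c\,\varepsilon^{-(m-1)/2}\le W^*(\varepsilon,N)\le C\,\varepsilon^{-(m-1)/2}\sqrt{\log(1/\varepsilon)}.$$

*The same bounds hold for the uniform grid with suitably rounded samples.*

*Remark 4.11 (Precision).* Our networks use very large weights and weights with many digits. Long descriptions are unavoidable: for small $\varepsilon$, the proof of Theorem 4.9 exhibits $2^{c\varepsilon^{-m}}$ systems that need distinct models. The saving is in parameters and arithmetic operations, not in stored bits.

## 5 Discussion

We have determined the optimal size exponent of the Euler-discretized RNN-ODE on Lipschitz systems. It is smaller than the exponent for approximating the vector field itself.

Two gaps remain when $N\asymp1/\varepsilon$. The bounds in Corollary 4.10 differ by $\sqrt{\log(1/\varepsilon)}$. For worst-case exact samples on a prescribed uniform grid, we only place the exponent between $(m-1)/2$ and $m(m-1)/(2m-1)$. Our results concern expressive power, and we make no claim that training finds these networks.

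## A Proofs

We use the following standard exact constructions. Their arguments lie in bounded ranges known in advance. The bounds on real arguments affect the weights but not the sizes.

**(G1) Gating.** If $e\in\{0,1\}$ and $|z|\le B$, then $ez=\sigma(z-B(1-e))-\sigma(-z-B(1-e))$.

**(G2) Digits.** The function $\sigma(y/\eta+1)-\sigma(y/\eta)$ equals $1$ for $y\ge0$ and $0$ for $y\le-\eta$. It therefore compares integers in size $O(1)$. Now let $0\le z<2^n$ have fractional part at most $1-\eta$, for a known $\eta>0$. Testing and subtracting $2^{n-1},\dots,1$ in turn gives the bits of $\lfloor z\rfloor$ and the fractional part, in size $O(n)$. Negative arguments are first shifted by an integer.

**(G3) Arithmetic.** By (G2), the quotient and remainder of a short integer by a fixed positive integer cost $O(\ell)$. For a short $u\ge0$ and a fixed $\lambda\in(0,1)$, so do $uz$ and $\lambda^uz$. Indeed, bit $j$ of $u$ gates the addition of $2^jz$, or the multiplication by the constant $\lambda^{2^j}$.

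**(G4) Selection.** Choosing one of $n$ numbers by an integer index costs $O(n)$, by comparisons and gates.

**(G5) Direct lookup.** A table of at most $w^2\ell$ short integers can be read in size $O(w\ell)$. Pack the entries, $w$ at a time, into at most $w\ell$ integers. Select one of these, extract its $O(w\ell)$ bits, and select the entry.

### A.1 Proofs in Section 4.1

**Proof of Lemma 4.2.** For $s\in[t_{j-1},t_j]$, the definition of $\mu_j$ gives

$$\|f(h(s),x(s))-f(h(t_{j-1}),x(t_{j-1}))\|\le\mu_j(s-t_{j-1}).$$

Put $e_i=\|h(t_i)-\hat h_i\|$ and $A=T\varepsilon+\frac12\sum_j\mu_j\Delta t_j^2$. If $e_0,\dots,e_{i-1}<0.1$, the local Lipschitz constants apply at $\hat h_0,\dots,\hat h_{i-1}$. Integrating (1) and using (5) then yields

$$e_i\le A+\sum_{j=1}^iL_j^{f,h}\Delta t_j\,e_{j-1}.$$

Induction gives $e_i\le A\prod_{j\le i}(1+L_j^{f,h}\Delta t_j)\le E<0.1$. ∎

**Proof of Lemma 4.3.** Let $\Lambda>0$ be chosen below, and put $V=e^{\Lambda T}$.

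*Rescaling.* We use a tent-map recursion in the spirit of [2]. For $v,v'\in[1,V]$ and $|u|\le v$, set $R_0=0$ and

$$R_{k+1}(u,v,v')=\max\{-A,\min\{Vu,A\}\},\qquad A=\tfrac12\big(v'+R_k(2|u|-v,v,v')\big).$$

We claim that

$$|R_k|\le v',\qquad|R_k/v'-u/v|\le2^{-k}.\tag{A.1}$$

This is clear for $k=0$. If it holds for $k$, then $A\in[0,v']$, and $A/v'$ is within $2^{-k-1}$ of $|u|/v$. Also $R_{k+1}=\operatorname{sign}(u)\min\{V|u|,A\}$. Since $V|u|/v'\ge|u|/v$, the number $|R_{k+1}|/v'$ lies between $|u|/v$ and $A/v'$. This proves (A.1). The network $R_b$ has size $O(b)$, and we apply it coordinatewise in its first argument.

*Homogeneous coordinates.* Multiply every bias of $\Phi$ by a new input $v$. This gives a network $\Phi^\circ(\cdot\,;v)$ of size $O(W)$ that equals $v\Phi(\cdot/v)$ for $v>0$. Define $\Psi^\circ$ likewise.

The hidden state is $(t,u,v)\in\mathbb R\times\mathbb R^p\times\mathbb R$, initially $(0,s_0,1)$. Let

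$$f_\theta=\Big(1,\ \Lambda\Phi^\circ\big(u,R_b(t/T,1,v),R_b(x,1,v);v\big),\ \Lambda v\Big),$$

$$g_\phi=R_b\Big(\Psi^\circ\big(u,R_b(t/T,1,v);v\big),\,v,\,1\Big).$$

Under (2), the first coordinate equals $t_i$, and $v_i=\prod_{j\le i}(1+\Lambda\Delta t_j)\in[1,V]$. Define $(\tilde t_i,\tilde x_i)=R_b((t_i/T,x_i),1,v_i)/v_i$. By (A.1), these have the stated accuracy and coordinates in $[-1,1]$. The ratio $\hat s_i=u_i/v_i$ satisfies

$$\hat s_{i+1}=(1-a_i)\Phi(\hat s_i,\tilde t_i,\tilde x_i)+a_i\hat s_i,\qquad a_i=\frac1{1+\Lambda\Delta t_{i+1}}\le\frac{N_0}{\Lambda T}.$$

Let $L\ge1$ be a global Lipschitz constant of $\Phi$. Let $B$ bound $\|s_i\|$ over all $i\le N_0$ and all driving sequences in $[-1,1]^{1+D}$. Neither depends on $\Lambda$, and

$$\|\hat s_{i+1}-s_{i+1}\|\le L\|\hat s_i-s_i\|+\frac{2BN_0}{\Lambda T}.$$

As $N\le N_0$ and $\Psi$ is Lipschitz, one large $\Lambda$ gives $\|\Psi(\hat s_i,\tilde t_i)-\Psi(s_i,\tilde t_i)\|_\infty\le2^{-b}$ for all grids and samples. Finally, (A.1) gives $\|\hat y_i-\Psi(\hat s_i,\tilde t_i)\|_\infty\le2^{-b}$. ∎

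**Proof of Lemma 4.4.** We may assume that the entries are nonnegative integers. To arrange this, write the positive and negative parts of the coordinates as digits of one integer. A base $2^{O(\ell)}$ prevents carries in all the weighted sums, and (G2) separates the parts on delivery.

*The tape.* Consider cells $j=0,1,\dots$ holding integers $z_j$, initially zero. Call $i$ reads cells $iw,\dots,(i+1)w-1$.

Since $q_k>2\cdot4^k$ is a power of two, it is divisible by $2^{k+1}$. Put $P_k=wq_k$ and $B_k=P_k/2^{k+1}$. Cut $A_k$ into blocks of $B_k$ entries, padding with zeros. The number of blocks is

$$\lceil M_k/B_k\rceil\le1+2^{-k}w\ell.\tag{A.2}$$

Batch $\nu$ of table $k$ is assigned the *marker* cell $\pi_{k,\nu}=(\nu+2)P_k+2^k$. At call $i$, let $\nu=\lfloor i/q_k\rfloor$ and write $a_{k,i}=rB_k+s$ with $0\le s<B_k$. We write the whole block $r$ on the tape, with entry $s$ at the marker. That is, for $0\le s'<B_k$, we

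$$\text{add }u_{k,i}A_k(rB_k+s')\text{ to cell }\pi_{k,\nu}+2^{k+1}(s'-s).\tag{A.3}$$

The cells in (A.3) have three properties.

1. They are congruent to $2^k$ modulo $2^{k+1}$, so different tables use disjoint cells.
2. They are at distance less than $P_k$ from $\pi_{k,\nu}$, so they include no other marker.
3. They exceed $(\nu+1)P_k\ge(i+1)w$, so they are read only after call $i$.

Hence $\pi_{k,\nu}$ holds exactly the required sum when it is read. This happens at call $(\nu+2)q_k+\lfloor2^k/w\rfloor$, at the fixed position $2^k\bmod w$ among the cells read.

*The network.* Each request adds to a given cell at most once. We can therefore fix a power of two $\beta=2^{O(\ell)}\ge4$ such that $z_j\le\beta/4$ at all times. Before call $i$, store

$$\rho=\sum_{j\ge iw}z_j\beta^{-(j-iw+1)}\le\frac{\beta/4}{\beta-1}\le\frac12.$$

The base-$\beta$ digits of $\lfloor\beta^w\rho\rfloor$ are the $w$ cells to be read. The fractional part of $\beta^w\rho$ is at most $1/2$ and encodes the remaining tape. By (G2), all of these are obtained in size $O(w\ell)$.

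Store block $r$ of table $k$ as the constant

$$\omega_{k,r}=\sum_{s'=0}^{B_k-1}A_k(rB_k+s')\,\beta^{-2^{k+1}s'}.$$

All the additions in (A.3) amount to adding the single number

$$u_{k,i}\,\omega_{k,r}\,\beta^{-n},\qquad n=\pi_{k,\nu}-2^{k+1}s-(i+1)w+1,$$

to that fractional part. Here $n$ is a short positive integer. By (G3), (G4) and (A.2), this costs $O(2^{-k}w\ell+\ell)$. Recognizing delivery calls from $i$ and gating the output costs another $O(\ell)$. Summing over $k$ gives $O(w\ell+\ell^2)$. ∎

### A.2 Proofs in Section 4.2

**Proof of Theorem 4.5.** We build a discrete recurrence and apply Lemma 4.3 with $b=\ell+3$. Let $c_0\in(0,1)$ be a small constant, fixed at the end, and assume $Q\ge1/(c_0\varepsilon)$. The constants in the error estimates below do not depend on $c_0$.

*Step 1: tables.* Put

$$\kappa=\frac T{N_0Q},\qquad\lambda_k=16^{k-1}\lfloor c_0\varepsilon Q\rfloor,\qquad\delta_k=\lambda_k/Q,\qquad\delta=\delta_1.$$

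Then $c_0\varepsilon/2\le\delta\le c_0\varepsilon$ and $\delta\ge1/Q$. We represent states as $h_0+\kappa H$ with $H\in\mathbb Z^d$, and inputs as $X/Q$ with $X\in\{-Q,\dots,Q\}^D$. Let $\bar H$ be $H$ with its coordinates clipped to $\pm\lceil3/\kappa\rceil$. Clipping does not change the values of the extended $f$ and $g$.

For $k\ge1$, the *level-$k$ index* of $(H,X)$ is

$$\big(\lfloor\bar H/(N_0\lambda_k)\rfloor,\ \lfloor X/\lambda_k\rfloor\big).$$

It determines the level-$(k+1)$ index. It ranges over a box of $M_k\le C_1(1+\delta_k^{-m})$ integer points, with $C_1\ge1$, and an affine map turns it into an address. Choose $F_k(H,X)\in Q^{-1}\mathbb Z^d$, depending only on this index, with

$$\|F_k(H,X)-f(h_0+\kappa H,X/Q)\|\le C\delta_k.$$

Let $w=\lceil2C_1+(\tau\delta^{-m}/\ell)^{1/2}\rceil$, and let $K+1$ be the least $k\ge1$ with $M_k\le w^2\ell$. For $1\le k\le K$ we have $M_k>2C_1$, hence $\delta_k<1$ and $M_k\le2C_1\delta_k^{-m}$. In particular, $K\le\ell$.

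The table $QF_{K+1}$ is read directly by (G5). The tables $A_k=Q(F_k-F_{k+1})$, $1\le k\le K$, are handled by Lemma 4.4. Since $w^2\ell\ge\tau\delta^{-m}$,

$$\|A_k\|/Q\le C\,16^k\delta,\qquad\tau q_k\le4^{k+1}M_k\delta^m\le C\,4^k16^{-km}.\tag{A.4}$$

For the readout, choose $A_0(H)\in\{-Q,\dots,Q\}^{D'}$, depending only on $\lfloor\bar H/(N_0\lambda_1)\rfloor$, with $\|A_0(H)/Q-g(h_0+\kappa H)\|\le C\delta$. This table has $M_0\le C\delta^{-d}$ entries. If $M_0\le w^2\ell$, we read it directly. Otherwise it is table $0$ in Lemma 4.4, and

$$\tau q_0\le4M_0\delta^m\le C\delta^D\le C\delta.\tag{A.5}$$

*Step 2: the recurrence.* Before step $i\ge0$, the state holds $\tilde x_{i-1}$, the register $\rho$ and the integer data $(i,n_{i-1},H_{i-1},Y_{i-1})$. Initially $Y_{-1}=A_0(0)$ and everything else is zero. Step $i$ performs four operations.

1. Compute $n_i=\lfloor N_0\tilde t_i+\frac12\rfloor$, $u_i=n_i-n_{i-1}$ and $X_{i-1}=\lfloor Q\tilde x_{i-1}+1-\alpha(n_i)\rfloor$.
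2. Make call $i$ of Lemma 4.4 with the addresses of $(H_{i-1},X_{i-1})$. Tables $k\ge1$ get weight $u_i$. Table $0$, if present, gets weight $1$ when $q_0$ divides $i$, and weight $0$ otherwise.
3. Let $H_i$ be $H_{i-1}+u_iQF_{K+1}(H_{i-1},X_{i-1})$ plus the sums just delivered for tables $k\ge1$.
4. If $A_0$ is read directly, set $Y_i=A_0(H_i)$. Otherwise, let $Y_i$ be the value delivered for table $0$ at its delivery calls, and $Y_{i-1}$ at other calls. Output $Y_i/Q$, clipped to $[-1,1]^{D'}$.

Finally, the step stores $\tilde x_i$. The output does not use $\tilde x_i$, as Lemma 4.3 requires.

By (3) and the choice of $b$, the arguments of the floors in operation 1 are at least $1/(4(G+1))$ from $\mathbb Z$. So (G2) computes them exactly, and they equal the floors for the unperturbed data. In particular, $n_i$ is the true tick number, and

$$\|X_{i-1}/Q-x(t_{i-1})\|_\infty\le2/Q\le2\delta\qquad(i\ge1).$$

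Also $u_0=0$ and nothing is delivered at call $0$, so $H_0=0$.

All stored integers are short. After shifting them to be nonnegative, concatenate them into one short integer $I$ and store the single real number $I+\rho$. By (G2), unpacking costs $O(\ell)$. Thus the recurrence has state dimension $D+1$ and size $O(w\ell+\ell^2)$. Lemma 4.3 gives hidden dimension $D+3$ and the bound (6).

*Step 3: the state error.* Put $\hat h_i=h_0+\kappa H_i$. We have $\kappa u_jQ=\Delta t_j$ and $F_{K+1}+\sum_{k=1}^KA_k/Q=F_1$. Therefore

$$\hat h_i-h_0=\sum_{j=1}^i\Delta t_j\,F_1(H_{j-1},X_{j-1})-r_i,$$

where $r_i$ collects the terms $\Delta t_jA_k/Q$ that have been requested but not yet delivered. For table $k$, these come from the last $3q_k$ calls. By (A.4) and $m\ge2$,

$$\|r_i\|\le\sum_{k=1}^K3\tau q_k\cdot C\,16^k\delta\le C\delta\sum_{k\ge1}\Big(\frac{64}{16^m}\Big)^k\le C\delta.$$

Moreover, $F_1(H_{j-1},X_{j-1})$ is within $C\delta$ of $f(\hat h_{j-1},x(t_{j-1}))$. The left side of (5) is thus at most $C\delta$, which is at most $T\varepsilon$ for small $c_0$. Lemma 4.2 gives $\|h(t_i)-\hat h_i\|\le E$.

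*Step 4: the output error.* We claim that $Y_i=A_0(H_j)$ for some $0\le j\le i$ with $t_i-t_j\le C\delta$. With direct lookup, take $j=i$. Otherwise, before the first delivery we have $i<3q_0$ and take $j=0$. If the latest delivered batch is $\nu$, then $i<(\nu+4)q_0$ and we take $j=\max\{0,\nu q_0-1\}$. In both cases $i-j\le4q_0$, so (A.5) proves the claim. Hence

$$\|y(t_i)-Y_i/Q\|\le L_g\|h(t_i)-h(t_j)\|+L_g\|h(t_j)-\hat h_j\|+C\delta\le L_gE+C\delta.$$

Lemma 4.3 adds an error of at most $\sqrt{D'}\,2^{1-b}\le C\delta$. Taking $c_0$ small proves (7). ∎

**Proof of Theorem 4.7.** Here we decode, ahead of time, the values of $f$ near the current position. In this proof, put

$$\delta=c_0\varepsilon,\qquad\ell=b=\lceil\log_2(N_0/\delta)\rceil,\qquad q=\lceil\varepsilon^{-m/(2m-1)}\rceil,\qquad U=q^{m-1},$$

where $c_0\in(0,1)$ is a small constant. The size constants may depend on $c_0$, but the error constants do not. Each of $q$, $q^{m/2}$, $(q\varepsilon)^{-m}$ and $\varepsilon^{-d/2}$ is at most $U$. By Lemma 4.3, it suffices to build a recurrence of size $O(U\ell)$.

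*Step 1: integration.* The recurrence keeps an exact step counter and a real vector $\hat h_i$, with $\hat h_0=h_0$. At step $i$, it computes an estimate $v_i$ of $f(\zeta_i)$, where $\zeta_i=(\hat h_i,\tilde x_i)$, and clips it to $[-C_*,C_*]^d$.

At the next step, it obtains $\hat h_{i+1}$ by adding to $\hat h_i$ the product $T(\tilde t_{i+1}-\tilde t_i)v_i$, computed within $2^{-b}$ in each coordinate. On a bounded range, such a product costs $O(b)$ [2, Proposition 3]. Consequently,

$$\|\hat h_{i+1}-\hat h_i-\Delta t_{i+1}v_i\|\le C\delta/N_0.\tag{A.6}$$

Thus $\zeta_i$ stays in a fixed box and moves by at most $C\varepsilon$ per step.

For $i<q$, we compute $v_i$ within $c_0/q$ by the network of [3], which has size $O(q^{m/2})$. Steps 2 and 3 give accuracy $C\delta$ for $i\ge q$.

*Step 2: local tables.* Run $J=4m+1$ copies of the following procedure. Copy $e\in\{0,\dots,J-1\}$ uses $Z_i=\lfloor\zeta_i/\delta+e/J\rfloor$, taken coordinatewise. Assume for now that these floors are computed correctly.

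The vector $z=\lfloor Z_j/q\rfloor$ has $O((1+1/(q\delta))^m)=O(U)$ possible values. For each of them, list the integer roundings of $f(\delta Z)/\delta$ over the box $\|Z-qz\|_\infty\le C_2q$. Choose $C_2$, depending on $c_0$, so that this box contains $Z_i$ whenever $j\le i<j+2q$. The list has $O(q^m)$ short entries. Cut it into $q$ words of equal length $O(U\ell)$ bits, and store their concatenation as one finite binary fraction.

At each step $j$ divisible by $q$, select the fraction belonging to $z$ by (G4). During steps $j,\dots,j+q-1$, remove one word per step by (G2) and push it into a shift register with $q$ slots. At the start of step $j+q$, copy these slots and $z$ into a second array.

This array answers queries during steps $j+q,\dots,j+2q-1$. To answer, compute the address from $Z_i-qz$, select the word, extract its bits, select the entry and multiply by $\delta$. The result is within $C\delta$ of $f(\zeta_i)$. The total size is $O(U\ell+q)=O(U\ell)$.

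*Step 3: incorrect floors.* Implement the floors defining $Z_i$ by (G2) with $\eta=1/(2J)$. Each coordinate can fail in at most one copy, so at most $m$ copies fail at any one step.

Clip every quantity to its intended range before gating or storing it. Loading and copying are controlled by the exact counter, so old values are overwritten completely even when they are wrong. The answer of a copy at step $i\ge q$ therefore depends only on its floors at steps $i$ and $q(\lfloor i/q\rfloor-1)$. At least $2m+1$ of the $4m+1$ answers are accurate. We take $v_i$ to be their coordinatewise median, which is accurate within $C\delta$ and costs $O(1)$ minima and maxima.

*Step 4: the error.* By (A.6), the left side of (5) is at most $q\varepsilon\cdot c_0/q+C\delta\le C\delta$. For small $c_0$, Lemma 4.2 applies. For the readout, apply to $\hat h_i$ a $\delta$-approximation of $g$ from [3], of size $O(\varepsilon^{-d/2})$, clipped to $[-1,1]^{D'}$. Including the error from Lemma 4.3, the output error is at most $L_gE+C\delta\le L_gE+\varepsilon$. ∎

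### A.3 Proofs in Section 4.3

**Proof of Theorem 4.9.** Put $\gamma=1/(28m)$ and $r=20\varepsilon$. We may assume $r\le\gamma^2$, since otherwise the claim follows from $W^2N\ge1$.

*A family of systems.* Let

$$\mathcal Z=\{2\gamma^2+4rn:\ n\in\mathbb Z,\ 0\le n\le\gamma^2/(4r)\}^m,\qquad S=|\mathcal Z|\ge c\,\varepsilon^{-m}.$$

For $z\in\mathcal Z$, put $\psi_z(\zeta)=\min\{r,\sigma(2r-\|\zeta-z\|_\infty)\}$. Write $e_j$ for the coordinate vectors. For $\omega\in\{0,1\}^{\mathcal Z}$, define

$$f_\omega(\eta,\xi)=\sum_{j=1}^d\sigma\big(\gamma-|\xi_1+(2j-1)\gamma|\big)\,e_j+\sum_{z\in\mathcal Z}\omega_z\psi_z(\eta,\xi)\,e_1.$$

The tents in the first sum are nonzero only where $\xi_1<0$, and the bumps in the second only where $\xi_1>0$. All summands are $1$-Lipschitz, bounded by $1$, and nonzero on disjoint sets. Hence $f_\omega$ is $1$-Lipschitz and bounded by $1$. Let $g(\eta)$ have first coordinate $\eta_1$ clipped to $[-1,1]$, and all other coordinates zero. Then $(f_\omega,g)\in\mathcal F$.

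*Test inputs.* For $z=(a,\xi)\in\mathcal Z$, we define two inputs that do not depend on $\omega$. Both first move along the first axis from $0$ to $-2d\gamma$ and back at unit speed. They pause once at the peak of tent $j$ for a time $(a_j-2\gamma^2)/\gamma\le\gamma$. Each of the two passes over that tent adds $\gamma^2$ to $h_j$. This phase therefore ends with $h=a$, and it lasts at most $5d\gamma$.

Both inputs then move straight to $\xi$ and back at unit speed, and afterwards remain at $0$. The first waits at $\xi$ for a time $1/4$, while the second does not wait. Since $\|\xi\|\le3\gamma^2\sqrt D\le\gamma$, both are at rest by time $5d\gamma+2\gamma+1/4\le1/2$. From then on $h$ is constant, because $f_\omega(\cdot,0)=0$.

In the second phase, $h$ has speed at most $r$, so $\|h-a\|_\infty\le r$. In this region, the definition of the bumps gives $f_\omega(h,\cdot)=f_\omega(a,\cdot)$. The travel therefore contributes equally for the two inputs, and the first coordinates of their final outputs differ by exactly $\omega_zr/4=5\varepsilon\omega_z$.

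Consequently, for an $\varepsilon$-accurate model, the corresponding difference exceeds $5\varepsilon/2$ if and only if $\omega_z=1$. Models of size at most $W$ thus realize all $2^S$ labelings of $S$ fixed pairs of observation sequences.

*Counting.* We use [9, Theorem 2.3]: a class with $k$ real parameters, whose membership test takes at most $t$ exact arithmetic operations and comparisons, has VC dimension $O(kt)$.

Pad each observation sequence to length $N$ with steps of length zero. For a fixed architecture, our test has at most $2W$ parameters, including the initial state, and takes $O(WN)$ operations. There are $2^{O(W^2)}$ architectures of size at most $W$. Hence, for an integer $V\le CW^2N$, there are at most $2^V$ architectures, each of VC dimension at most $V$. If $S\ge V$, Sauer's lemma gives

$$2^S\le2^V(eS/V)^V,$$

which forces $S\le5V$. In either case, $W^2N\ge c\,\varepsilon^{-m}$. ∎

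**Proof of Corollary 4.10.** The lower bounds follow from Theorem 4.9. For the upper bounds, apply Theorem 4.5 with accuracy parameter $\varepsilon/10$ and

$$N_0=(D+1)N,\qquad G=D+1,\qquad a_0=0,\qquad Q=\lceil C/\varepsilon\rceil,\qquad\tau=2/N.$$

Then $\ell=O(\log N)$. With exact samples, rule (a) of Section 3.2 selects $n_i\in\{(D+1)i-D,\dots,(D+1)i\}$. With rounded samples, rule (b) allows $t_i=i/N$.

In both cases, $\Delta t_i\le\tau\le\varepsilon/10$ and $t_N\ge1/2$. Since $L_i^{f,h}\le1$ and $\mu_i\le2$,

$$E\le e\,(\varepsilon/10+\tau)<0.55\,\varepsilon<0.1.$$

The error is therefore below $0.65\,\varepsilon$, and (6) gives the stated size. ∎
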